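\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}

\title{Provable Compositional Generalization by Renaming:\\
A Short Proof of the Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model generalizes compositionally when it handles new arrangements of parts
that it met in training. Li (2025) showed that provable compositional
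generalization is equivalent to structural alignment together with unambiguous
minimized representations. The original proof passes through seven lemmas and
matches test nodes with training nodes inductively. We give a direct proof of
the full theorem. The condition supplies one renaming of hidden values, and the
renamed reference computation obeys the recursion that defines the model's
computation. The two therefore coincide, and because outputs are not renamed,
the predictions are correct. The proof needs no auxiliary lemma and no
additional assumption.
\end{abstract}

\section{Introduction}
Whether neural networks can recombine familiar parts in unfamiliar ways is a
long-standing question \citep{fodor,lake}. \citet{li2025} studies it by
comparing the computational graphs of a model with reference graphs, which
solve the task using only component inputs that occur in training. The main
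result of that paper is the following.

\begin{theorem}[Necessary and Sufficient Condition; \citealp{li2025}]
\label{thm:main}
Provable compositional generalization is equivalent to Aligned
Structure--Unambiguous Minimized Representation (AS-UMR,
Definition~\ref{def:asumr}). Explicitly:
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:seen} and~\ref{as:train}, a model that
enables compositional generalization (Definition~\ref{def:cg}) has AS-UMR.
\item[(b)] With neither assumption, a model that has AS-UMR enables
compositional generalization.
\end{enumerate}
\end{theorem}

As in the original, the word ``provable'' refers to
Assumption~\ref{as:seen}. Part (a) is almost immediate, and we keep Li's
argument for it. The work lies in part (b), which we reduce to two
observations:
\begin{enumerate}
\item[(i)] \textbf{Renaming}: after its hidden values are renamed, every step
of the reference is a valid step of the model.
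\item[(ii)] \textbf{Determinism}: the model has only one computation on a
given sample.
\end{enumerate}

Our contribution is this proof of (b). It removes the existential induction
hypothesis of the original, along with the auxiliary training samples needed
to maintain it (Section~\ref{sec:comparison}). The underlying technique, a map
on values that commutes with each operation, is classical
\citep{milner,hoare}.

For a preview, take Li's task $y=(x_1\oplus x_2)\oplus x_3$, and suppose that
in training the model stores the intermediate bit $b$ as a vector $u_b$. Write
down the true computation on a test input and replace $b$ by $u_b$. Both
resulting steps were performed by the model in training, so what we have
written is the model's own computation. Section~\ref{sec:example} spells this
out.

\section{Definitions and Assumptions}
The framework is that of \citet[Section~2]{li2025}, restated with nodes
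indexed by position. Appendix~\ref{app:symbols} collects the notation.

\subsection{Setting Definitions}
Fix a finite dataset $\cD=\cD_{\mathrm{train}}\cup\cD_{\mathrm{test}}$ of
samples $(X,Y)$, where $X$ and $Y$ are tuples of values.

\begin{definition}[Components and Graph Sets]
A \emph{component} is a deterministic function, designated as either output or
non-output. A \emph{graph set} gives each sample a finite directed acyclic
graph with a fixed topological order. The input nodes hold $X$. Each other
node applies a component to a tuple of earlier nodes, its \emph{arguments}.
Components may be shared within and across graphs. The nodes that apply output
components are the \emph{output nodes}. They are exactly the nodes with no
outgoing edge, and their values form the prediction $\hat Y$, which has the
length of $Y$. Nodes that are neither inputs nor outputs are \emph{hidden}.
\end{definition}

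The graph set of the model is the \emph{hypothesis graph set} $\cH$. A
\emph{position} $p$ is a sample together with the index of a node in its
graph. Let $c_p$ be the component at $p$, with $c_p=\epsilon$ at inputs. Nodes
are compared by component as well as by value, so we record both in the
\emph{state} $h_p=(c_p,\text{value at }p)$. Let $\bh_p$ be the tuple of states
of the arguments of $p$, and let $f_c$ be the model's component $c$, viewed as
a function from tuples of states to states. The model thus computes by the
recursion
\begin{equation}\label{eq:rec}
h_p=f_{c_p}(\bh_p)\qquad\text{at every non-input position }p.
\end{equation}
The pair $(c_p,\bh_p)$ is the \emph{call} at $p$. States and calls are defined
in the same way for any graph set.\footnote{Li lets equality of values mean
indistinguishability, and uses it as an equivalence relation that components
respect. For that reading, take values to be the equivalence classes.}

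\begin{definition}[Reference Graph Set]\label{def:ref}
A graph set $\cZ$ is a \emph{reference graph set} if it predicts every sample
of $\cD$ correctly and each of its test calls is also one of its training
calls.
\end{definition}

We write $z_p$ for the states of $\cZ$ and $r_c$ for its components, so that
$z_p=r_{c_p}(\bz_p)$ at non-input positions.

\subsection{Condition Definitions}
\begin{definition}[Compositional Generalization]\label{def:cg}
A model \emph{enables compositional generalization} if the following
implication holds: when $\hat Y=Y$ throughout $\cD_{\mathrm{train}}$, also
$\hat Y=Y$ throughout $\cD_{\mathrm{test}}$.
\end{definition}

\begin{definition}[Structural Alignment]
$\cH$ and $\cZ$ are \emph{structurally aligned} if, after their components are
identified by a single bijection, they have the same positions, with the same
component name and the same argument indices at each position.
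\end{definition}

Aligned graph sets hold each entry of $X$, and predict each entry of $Y$, at
the same position. The functions $f_c$ and $r_c$ may differ. Let $\cC$ be the
common set of non-output component names.

\begin{definition}[AS-UMR]\label{def:asumr}
A model has \emph{AS-UMR} if $\cH$ is structurally aligned with some reference
graph set $\cZ$ such that, for every $c\in\cC$, the relation
\[
\xi_c=\{(u,v): h_p=(c,u)\text{ and }z_p=(c,v)
\text{ at some training position }p\}
\]
is a function (\emph{unambiguous representation}) and satisfies
$|\operatorname{domain}(\xi_c)|=|\operatorname{image}(\xi_c)|$
(\emph{minimized representation}).
\end{definition}

\subsection{Necessity Assumptions}
Li's two assumptions enter only part (a) of Theorem~\ref{thm:main}. The first
is what Li requires of a model whose generalization is provable.

\begin{assumption}[Seen Test Component Inputs]\label{as:seen}
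Each test call of $\cH$ is also a training call of $\cH$.
\end{assumption}

\begin{assumption}[Correct Training Predictions]\label{as:train}
The model has $\hat Y=Y$ throughout $\cD_{\mathrm{train}}$.
\end{assumption}

\section{Derivations}
This section contains the entire proof of Theorem~\ref{thm:main}.

\subsection{Necessity}
Let the model enable compositional generalization and satisfy both
assumptions. By Assumption~\ref{as:train} and Definition~\ref{def:cg}, it is
correct on all of $\cD$. With Assumption~\ref{as:seen}, this makes $\cH$ a
reference graph set. Following Li, choose $\cZ=\cH$. Then alignment holds and
every $\xi_c$ is an identity function, which proves:

\begin{proposition}[Necessity]\label{prop:nec}
Under Assumptions~\ref{as:seen} and~\ref{as:train}, a model that enables
compositional generalization has AS-UMR.
\end{proposition}

\subsection{Sufficiency}\label{sec:suff}
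Let the model have AS-UMR with reference $\cZ$. Suppose that its training
predictions are correct, which is the premise in Definition~\ref{def:cg}.

Each $\xi_c$ maps a finite set onto a set of the same size, so it is
invertible. Define the \emph{renaming} $g$ on states, and entrywise on tuples
of states, by
\[
g(c,v)=
\begin{cases}
(c,\xi_c^{-1}(v)) & \text{if }c\in\cC\text{ and }
                    v\in\operatorname{image}(\xi_c),\\
(c,v) & \text{otherwise.}
\end{cases}
\]
Then $g(z_p)=h_p$ at every training position. At hidden nodes this is the
definition of $\xi_c$. At inputs and outputs, $g$ changes nothing and both
graphs hold the same entry of $X$ or $Y$. Consequently, every training call
$(c,\bs)$ of $\cZ$ satisfies
\begin{equation}\label{eq:commute}
g(r_c(\bs))=f_c(g(\bs)),
\end{equation}
since both sides equal $h_p$ at a training position $p$ that makes the call.

By Definition~\ref{def:ref}, $\cZ$ has no other calls. Hence
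\[
g(z_p)=f_{c_p}(g(\bz_p))\qquad\text{at every non-input position }p.
\]
So the states $g(z_p)$ and the states $h_p$ obey the same
recursion~\eqref{eq:rec} from the same inputs. They are therefore equal
everywhere: in topological order, agreement at the arguments of a node forces
agreement at the node. As $g$ fixes output states, the model predicts what
$\cZ$ predicts, namely $Y$, on every sample. This proves:

\begin{proposition}[Sufficiency]\label{prop:suff}
A model that has AS-UMR enables compositional generalization.
\end{proposition}

Propositions~\ref{prop:nec} and~\ref{prop:suff} are the two parts of
Theorem~\ref{thm:main}.\qed

\section{Minimal Example}\label{sec:example}
In the XOR task of \citet{li2025}, the reference computes $b=x_1\oplus x_2$
and then $y=b\oplus x_3$. The inputs $100$ and $110$ are held out, and the
other six are used for training. Consider a model with components $f_1,f_2$
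that fits the training data and has AS-UMR with this reference. Omitting
component names from states, $g$ sends the hidden bit $b$ to a vector $u_b$.
Table~\ref{tab:xor} lists the renamed test computations. Each step is an
equation that the model satisfies on some training sample.

\begin{table}[ht]
\centering
\caption{The two test computations after renaming.}\label{tab:xor}
\medskip
\begin{tabular}{c|c|c|c}
Test input & Reference step & Renamed step & Training sample\\
\hline
$100$ & $1\oplus0=1$ & $f_1(1,0)=u_1$ & $101$\\
      & $1\oplus0=1$ & $f_2(u_1,0)=1$ & $010$\\
\hline
$110$ & $1\oplus1=0$ & $f_1(1,1)=u_0$ & $111$\\
      & $0\oplus0=0$ & $f_2(u_0,0)=0$ & $000$
\end{tabular}
\end{table}

\section{Discussion}
\subsection{Comparison with the Original Proof}\label{sec:comparison}
The original proof of sufficiency occupies Lemmas~1, 2 and 5--9 of
\citet{li2025}. It shows by induction that for each test position $p$ there
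exists a training position $q$ with $z_q=z_p$ and $h_q=h_p$. Maintaining and
using these witnesses takes three arguments, none of which is needed here.
\begin{itemize}
\item \textbf{Inputs.} A witness for a test input is obtained by using the
absence of dangling nodes to find a call that consumes it, and then locating
that call in training. Here $g$ fixes all inputs, whether seen or not.
\item \textbf{Inductive step.} A node with $n$ arguments involves the test
sample, a training sample for its call, and $n$ further training samples from
the induction hypothesis. These are reconciled argument by argument through
injectivity. Here equation~\eqref{eq:commute} is checked within one training
sample. It mentions only the call, so it holds wherever that call occurs.
\item \textbf{Outputs.} Correctness is carried from a training witness to each
test output by another chain of equalities. Here it is the identity
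$h_p=g(z_p)$ read at an output.
\end{itemize}
Both proofs use the fact that a surjection between finite sets of equal size
is a bijection. The only induction left in ours is the uniqueness of
evaluation by~\eqref{eq:rec}, which involves neither the training data nor
AS-UMR.

\subsection{Injective Representation}
Unambiguity, minimality and the finiteness of $\cD$ served only to make each
inverse relation $\xi_c^{-1}$ a function. That property is Li's
\emph{injective representation} \citep[Appendix~D.2]{li2025}. Thus
Section~\ref{sec:suff} also proves Li's sufficiency statement for injective
representations, with the counting step omitted.

\subsection{Alternative Definition}
Li also considers making seen test component inputs part of the definition of
generalization \citep[Theorem~2]{li2025}. Sufficiency must then deliver that
property too. The same renaming does so, as Appendix~\ref{app:proofs} shows.

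\begin{corollary}[Alternative Condition]\label{cor:alt}
A model with AS-UMR enables compositional generalization, and each of its test
calls is one of its training calls. Under Assumption~\ref{as:train}, the
converse holds.
\end{corollary}

In particular, a model that fits the training data has AS-UMR exactly when
$\cH$ is itself a reference graph set.

\section{Related Work}
\subsection*{Compositional Generalization and Deep Learning}
The closest work is \citet{li2025}, which builds on \citet{li2019} and reports
a Lean~4 verification of its proof. That is the only earlier proof of
Theorem~\ref{thm:main} known to us. The framework, the theorem and its
variants, the necessity argument and the XOR task are all due to Li, as is the
observation that injectivity of $\xi_c$ drives sufficiency. The present proof
has not been machine-checked.

\subsection*{Homomorphisms and Simulation}
Equation~\eqref{eq:commute} says that $g$ is a homomorphism on the calls seen
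in training. That homomorphisms preserve the evaluation of terms is a basic
fact of universal algebra \citep{burris}, and \citet{montague} formulated
compositionality itself through homomorphisms. \citet{milner} and
\citet{hoare} used such commuting conditions to compare programs and to verify
data representations. Causal abstraction relates neural networks to
higher-level computations in a similar way \citep{geiger}. We borrow this idea
but invoke no theorem from these works.

\subsection*{Recent Theoretical Work}
Other guarantees also rest on local coverage by the training data.
\citet{wiedemer} impose support conditions for a known composition function.
\citet{kong2025,kong2026} give sufficient conditions in hierarchical latent
models, requiring local configurations to be witnessed in training.
\citet{chang} study the inputs reachable by exchanging fragments observed to
behave alike. These results concern different settings and do not address the
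equivalence with AS-UMR.

\section{Conclusion}
We gave a short proof of Li's necessary and sufficient condition. For
necessity, the model serves as its own reference. For sufficiency, the renamed
reference satisfies the model's recursion, so it is the model's computation.

\appendix
\section{List of Symbols}\label{app:symbols}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\
\hline
$\cH$, $\cZ$ & Graph sets of the model and of the reference\\
$p$, $c_p$ & A position and its component name\\
$h_p$, $z_p$ & States (component name, value) at $p$\\
$\bh_p$, $\bz_p$ & Tuples of argument states at $p$\\
$f_c$, $r_c$ & Component $c$ in the model and in the reference\\
$\cC$ & Names of the non-output components\\
$\xi_c$ & Training relation from model values to reference values\\
$g$ & Renaming from reference states to model states
\end{tabular}
\end{center}

\section{Proofs in Discussion Section}\label{app:proofs}
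\begin{proof}[Proof of Corollary~\ref{cor:alt}]
The converse is Proposition~\ref{prop:nec}, and generalization is
Proposition~\ref{prop:suff}. It remains to show that under AS-UMR every test
call of $\cH$ occurs in training, even if some training predictions are wrong.

Section~\ref{sec:suff} used correct training predictions only at output
positions, and these are never arguments. Its argument, restricted to input
and hidden positions and to calls with $c\in\cC$, therefore still gives
$h_p=g(z_p)$ at all non-output positions. Hence $\bh_p=g(\bz_p)$ at every
non-input position. For a non-input test position $p$,
Definition~\ref{def:ref} provides a training position $q$ with
$(c_q,\bz_q)=(c_p,\bz_p)$. Applying $g$ to the argument tuples gives
$(c_q,\bh_q)=(c_p,\bh_p)$.
\end{proof}

\end{document}
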